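# A short proof of strong global convergence for the modified PRP conjugate gradient algorithm under a non-descent line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained convergence analysis of the modified Polak–Ribière–Polyak (PRP) method of Yuan, Lu and Wang (2021) under their non-descent line search. It has the following features. (i) Their main theorem, $\lim_{k\to\infty}\|g_k\|=0$, is proved under their assumptions: a bounded level set and a gradient that is Lipschitz continuous near it. (ii) The proof is a continuity argument at one cluster point, and it needs no lower estimate of the step size. (iii) Under the same assumptions, $\sum_k\|g_k\|^2<\infty$. (iv) The R-linear rate is recovered when the objective is $C^2$ and the iterates converge to a stationary point with a positive definite Hessian. (v) One further argument removes the Lipschitz condition from (i), so that $\|g_k\|\to0$ for every $C^1$ objective whose level set is bounded.

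**Keywords** PRP method · Strong global convergence · Non-descent line search · Cluster point · R-linear convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f:\Re^n\to\Re$ is continuously differentiable and may be nonconvex. Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ denote the Euclidean norm. A conjugate gradient method for (1.1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

The PRP method (Polak and Ribière 1969; Polyak 1969) uses $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$, where $y_k=g_{k+1}-g_k$. It is well known that a short step away from a solution brings the next PRP direction close to $-g_{k+1}$ (Powell 1977). Even so, Powell (1984) showed that the method can fail on nonconvex functions with an exact line search. Gilbert and Nocedal (1992) obtained convergence by truncating $\beta_{k+1}$ at zero and using a suitable line search. Grippo and Lucidi (1997) kept the formula and designed a line search under which every cluster point is stationary.

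Zhou (2013) proved global convergence of the PRP method with a line search that allows $f$ to increase. Zhou and Li (2014) then studied the following rule. Fix $\tau,\mu>0$, $\delta,t\in(0,1)$, and positive numbers $\eta_k$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Put

$$\sigma_k=\min\Big\{\tau,\ \frac{\mu\|g_k\|^2}{\|d_k\|^2}\Big\}, \tag{1.3}$$

and let $\alpha_k$ be the largest $\alpha\in\{\sigma_kt^j: j=0,1,\ldots\}$ for which

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|g_k\|^2+\eta_k\min\{1,\|g_k\|^2\}. \tag{1.4}$$

Yuan, Lu and Wang (2021) combined this rule with a formula that also uses function values:

$$\beta_{k+1}=\frac{g_{k+1}^T\tilde y_k}{\|g_k\|^2},\qquad \tilde y_k=y_k+\frac{\rho_ks_k}{\|s_k\|^2}, \tag{1.5}$$

where $s_k=x_{k+1}-x_k$ and $\rho_k=2[f(x_k)-f(x_{k+1})]+(g_{k+1}+g_k)^Ts_k$. Their main result (Theorem 2.1 there) is that $\|g_k\|\to0$ under Assumption B below.

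Their proof is the only one of this theorem that we know. It uses a sequence lemma of Dennis and Moré (1974), an upper bound on $\|d_k\|$, and a lower bound on $\alpha_k$ obtained in two cases. It then compares consecutive gradient norms, bounds $\|d_k\|$ from below, and estimates the terms of the step size bound. Of these ingredients we keep only the upper bound on $\|d_k\|$. Near a nonstationary cluster point the method restarts along the negative gradient. One fixed trial step is then accepted by continuity, although the step sizes must tend to zero.

The ideas behind this argument have earlier sources. The restart property is the one noted by Powell. Bounding $d_k$ through a cap on the step size goes back to Grippo and Lucidi (1997), and the form used here is Lemma 2.3 of Yuan, Lu and Wang (2021). Excluding a cluster point by a decrease that persists nearby is a classical device (Zangwill 1969; Polak and Ribière 1969). As we recall it, Zhou (2013) also passes to a limit in the line search test, to obtain $\liminf\|g_k\|=0$ for the unmodified method. We did not have the full texts of Zhou (2013) and Zhou and Li (2014), so our detailed comparison is with the 2021 proof. For gradients that are not Lipschitz continuous, Li, Ni and Zhang (2022) studied a different PRP-type method, with Wolfe steps and a truncation of $\beta_{k+1}$ that forces an angle condition. The method (1.2)–(1.5) has no such safeguard.

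The analysis below has the following attributes.

- The main theorem is proved at full strength from elementary calculus, and no earlier convergence result is invoked.
- Its proof needs no step size estimate, no descent property of $d_k$ and no case distinction.
- Under Assumption B, the squared gradient norms are summable. The same inequality gives the R-linear rate at a nondegenerate minimizer of a $C^2$ function.
- For $\|g_k\|\to0$, it is enough that $f\in C^1$ and that the level set in Assumption B is bounded.

Section 2 proves the main theorem first and then the further results, and Sect. 3 concludes. Since the algorithm is unchanged, we report no numerical experiments.

## 2 Convergence properties

We study the algorithm of Yuan, Lu and Wang (2021) with stopping tolerance zero.

**Algorithm (Modified PRP Algorithm)**

- **Step 1** Take $x_0\in\Re^n$ and the parameters of (1.3)–(1.4). Put $d_0=-g_0$ and $k:=0$.
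- **Step 2** If $g_k=0$, terminate.
- **Step 3** Find $\alpha_k$ from (1.3)–(1.4), and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 4** Form $d_{k+1}$ from (1.2) and (1.5), put $k:=k+1$, and return to Step 2.

Step 3 is well defined, because $f$ is continuous and the last term of (1.4) is positive. If $d_k=0$, we read $\sigma_k=\tau$ and $\tilde y_k=0$. We assume throughout that the algorithm does not terminate, so $g_k\ne0$ for all $k$.

**Assumption B** (i) The set $T_0=\{x\mid f(x)\le f(x_0)+\eta\}$ is bounded, and hence compact.

(ii) There are a neighbourhood $N$ of $T_0$ and a constant $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in N$.

**Remark** Three inequalities follow directly from the definitions. Since $\alpha_k\le\sigma_k$,

$$\alpha_k\|d_k\|^2\le\mu\|g_k\|^2. \tag{2.1}$$

By (1.2), (1.5) and the Cauchy–Schwarz inequality,

$$\|d_{k+1}+g_{k+1}\|\le\frac{\|\tilde y_k\|\,\|d_k\|}{\|g_k\|^2}\,\|g_{k+1}\|. \tag{2.2}$$

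The mean value theorem gives a point $z_k$ of the segment $[x_k,x_{k+1}]$ with $\rho_k=(g_k+g_{k+1}-2g(z_k))^Ts_k$. Hence

$$\|\tilde y_k\|\le\|g_{k+1}-g_k\|+\|g_k-g(z_k)\|+\|g_{k+1}-g(z_k)\|. \tag{2.3}$$

**Lemma 2.1** *Under Assumption B(i), every $x_k$ lies in $T_0$, and*

$$\sum_{k=0}^\infty\alpha_k^2\|g_k\|^2<\infty,\qquad s_k\to0,\qquad \tilde y_k\to0.$$

*Proof* Adding the inequalities (1.4) gives

$$f(x_{k+1})+\delta\sum_{i=0}^k\alpha_i^2\|g_i\|^2\le f(x_0)+\eta .$$

Thus the iterates lie in $T_0$. On this compact set $f$ is bounded below, so the series converges. With $A=\max_{T_0}\|g\|$, (2.1) gives $\|s_k\|^2\le\mu A\,\alpha_k\|g_k\|\to0$. Finally, $g$ is uniformly continuous on a closed ball containing $T_0$, so (2.3) gives $\tilde y_k\to0$. □

**Lemma 2.2** *Under Assumption B(i), suppose that $x_k\to\bar x$ along an infinite index set $K$ on which $d_k$ is bounded. Then $g(\bar x)=0$.*

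*Proof* Suppose that $\bar g=g(\bar x)\ne0$, and take all limits along $k\in K$. By Lemma 2.1, $x_{k+1}\to\bar x$. Hence $g_k$ and $g_{k+1}$ both tend to $\bar g$. Since $\alpha_{k+1}\|g_{k+1}\|\to0$, we get $\alpha_{k+1}\to0$.

As $\tilde y_k\to0$ and $d_k$ is bounded, (2.2) gives $d_{k+1}\to-\bar g$. Therefore $\sigma_{k+1}\to\min\{\tau,\mu\}$. The derivative of $f$ at $\bar x$ along $-\bar g$ is negative, so we can fix $j$ so large that $\bar\alpha=\min\{\tau,\mu\}\,t^j$ satisfies

$$f(\bar x-\bar\alpha\bar g)<f(\bar x)-\delta\bar\alpha^2\|\bar g\|^2 .$$

This inequality is strict. By continuity, the trial step $\sigma_{k+1}t^j$ therefore passes the test (1.4) at iteration $k+1$ for all large $k\in K$. Thus $\alpha_{k+1}\ge\sigma_{k+1}t^j\to\bar\alpha>0$, which contradicts $\alpha_{k+1}\to0$. □

**Theorem 2.1** *Under Assumption B, the modified PRP algorithm satisfies*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

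*Proof* Since $T_0$ is compact and $s_k\to0$, the segment $[x_k,x_{k+1}]$ lies in $N$ for large $k$. Then (2.3) gives $\|\tilde y_k\|\le2L\alpha_k\|d_k\|$, and (2.2) and (2.1) give

$$\|d_{k+1}+g_{k+1}\|\le2L\,\frac{\alpha_k\|d_k\|^2}{\|g_k\|^2}\,\|g_{k+1}\|\le2L\mu\|g_{k+1}\|. \tag{2.4}$$

So $\{d_k\}$ is bounded, and by Lemma 2.2 every cluster point of $\{x_k\}$ is stationary. The iterates lie in a compact set and $g$ is continuous, so $\|g_k\|\to0$. □

This completes the proof of the main theorem. We next recover the other two theorems of Yuan, Lu and Wang (2021). The bound on consecutive step sizes below follows the proof of their Theorem 2.2. We add the summability statement, which shortens the proof of the rate.

**Theorem 2.2** *Under Assumption B, there is $c>0$ such that, for every $k$, at least half of the indices $i\in\{0,\ldots,k\}$ satisfy $\alpha_i\ge c$. Moreover, the sums $S_k=\sum_{i\ge k}\|g_i\|^2$ are finite, and there is $C>0$ such that, for all large $k$,*

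$$S_{k+1}\le C\,\delta\sum_{i\ge k}\alpha_i^2\|g_i\|^2. \tag{2.5}$$

*Proof* Put $\lambda=1+2L\mu$. By (2.4) and Theorem 2.1, for large $k$ we have $\|d_k\|\le\lambda\|g_k\|\to0$. Hence, for large $k$, the segment $[x_k,x_k+\tau d_k]$ lies in $N$ and $\sigma_k\ge\min\{\tau,\mu/\lambda^2\}$.

Let $k$ be large, and suppose that $\alpha_k\le1/(4L\lambda^2)$. The first inequality in (2.4) gives $\|d_{k+1}+g_{k+1}\|\le\frac12\|g_{k+1}\|$, so $g_{k+1}^Td_{k+1}\le-\frac12\|g_{k+1}\|^2$. For $0<\alpha\le\tau$, the mean value theorem then gives

$$f(x_{k+1}+\alpha d_{k+1})-f(x_{k+1})\le\Big(-\frac\alpha2+L\lambda^2\alpha^2\Big)\|g_{k+1}\|^2 .$$

Every trial step not exceeding $a=1/(2L\lambda^2+2\delta)$ therefore passes (1.4), and so $\alpha_{k+1}\ge\min\{\tau,\mu/\lambda^2,ta\}$. It follows that, for some $c>0$ and all large $k$,

$$\max\{\alpha_k,\alpha_{k+1}\}\ge c. \tag{2.6}$$

Decrease $c$ so that (2.6) holds for all $k$ and $\alpha_0\ge c$. Each index $i$ with $\alpha_i<c$ then has a predecessor with $\alpha_{i-1}\ge c$, which proves the first claim.

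For large $k$ we also have $\|g_{k+1}\|\le\|g_k\|+L\|s_k\|\le Q\|g_k\|$, where $Q=1+L\tau\lambda$. Together with (2.6), this gives

$$c^2\|g_{k+1}\|^2\le Q^2\big(\alpha_k^2\|g_k\|^2+\alpha_{k+1}^2\|g_{k+1}\|^2\big).$$

Summation yields (2.5) with $C=2Q^2/(c^2\delta)$. Its right-hand side is finite by Lemma 2.1. □

**Theorem 2.3** *Let $f\in C^2$, and suppose that the iterates converge to a point $x^*$ with $g(x^*)=0$ and $\nabla^2f(x^*)$ positive definite. Then there are $D>0$ and $r\in(0,1)$ such that $\|x_k-x^*\|\le Dr^k$ for all $k$.*

*Proof* The preceding proofs use $T_0$ only as a compact set that contains the iterates. Here we may replace it by a closed ball and take $N$ to be a larger ball, on which $g$ is Lipschitz continuous because $f\in C^2$. Thus (2.5) holds and $S_0<\infty$.

By Taylor's theorem, there is $M>0$ such that, for large $k$,

$$\|x_k-x^*\|\le M\|g_k\|,\qquad f(x_k)-f(x^*)\le M\|g_k\|^2 .$$

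Take $k$ so large that also $C\eta_i\le\frac12$ for all $i\ge k$. Summing (1.4) over $i\ge k$ and using (2.5), we obtain

$$S_{k+1}\le C\big(f(x_k)-f(x^*)\big)+\tfrac12S_k\le CM(S_k-S_{k+1})+\tfrac12S_k .$$

Hence $S_{k+1}\le r^2S_k$ for large $k$, where $r^2=(CM+\frac12)/(CM+1)<1$. The result follows from $\|x_k-x^*\|\le M\sqrt{S_k}$, after $D$ is enlarged to cover finitely many initial indices. □

In Theorem 2.1 the Lipschitz condition served only to bound $d_k$. The last theorem shows that it can be dropped. The reason is that very long directions force steps too short to leave a neighbourhood of a nonstationary point.

**Theorem 2.4** *If $f\in C^1$ and Assumption B(i) holds, then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* It suffices to rule out a cluster point $\bar x$ with $g(\bar x)\ne0$. Given such a point, choose $R,\gamma>0$ such that $\|g\|\ge\gamma$ on the closed ball $V$ with centre $\bar x$ and radius $2R$. The set $K=\{k\mid x_k\in V\}$ is infinite. Since $V$ is compact and contains no stationary point, Lemma 2.2 shows that $\|d_k\|\to\infty$ along $K$. As $\tilde y_k\to0$, (2.2) gives

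$$\|d_{k+1}\|\le A+A\gamma^{-2}\|\tilde y_k\|\,\|d_k\|\le\tfrac12\|d_k\|\qquad\text{for all large }k\in K. \tag{2.7}$$

Take a large $k$ with $\|x_k-\bar x\|\le R$. The later iterates cannot all lie in $V$, since (2.7) would then force $d_i\to0$. Let $m+1$ be the first index after $k$ that is not in $K$. For $k\le i\le m$, (2.7) gives $\|d_i\|\ge2^{m-i}\|d_m\|$, and (2.1) gives $\|s_i\|\le\mu A^2/\|d_i\|$. Therefore

$$R\le\|x_{m+1}-x_k\|\le\sum_{i=k}^m\frac{\mu A^2}{\|d_i\|}\le\frac{2\mu A^2}{\|d_m\|}.$$

Here $m\in K$ and $m\ge k$, and $k$ can be taken arbitrarily large. This contradicts $\|d_m\|\to\infty$ along $K$. □

**Remark** The vector $\tilde y_k$ enters the proofs only through (2.2) and (2.3), and both remain true when it is replaced by $y_k$. Theorems 2.1–2.4 therefore also hold, under their stated assumptions, for the unmodified PRP method with the line search (1.3)–(1.4).

## 3 Conclusion

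We have proved the strong global convergence theorem of Yuan, Lu and Wang (2021) by applying continuity to a single trial step at a cluster point. The conclusion holds for every $C^1$ function with bounded $T_0$. Under Assumption B the squared gradient norms are also summable, and for a $C^2$ function convergence to a nondegenerate minimizer is R-linear. It would be of interest to know which rates hold when the gradient is only Hölder continuous.
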